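# SHARP APPROXIMATION RATES FOR MAXIMUM-ENTROPY BASIS FUNCTIONS WITH UNIFORM AND WIDE GAUSSIAN PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-entropy basis functions are continuous, non-negative and linearly precise. We determine how well their span approximates when the prior is $m_j(x)=\exp(-\beta|x-x^j|^2)$, where $\beta=0$ is the uniform prior. The error is measured in $L^q$, $1\le q\le\infty$, over the convex hull of $n$ nodes in $\mathbb R^d$. It is taken in the worst case over the unit ball of $C^k$ functions supported in a fixed interior ball. For every placement of the nodes and every $\beta\ge0$, the error is at least $c[(\beta+\ln n)\ln n]^{-k}$. Suitably graded nodes attain this order when $n$ is large and $\beta\le n^{1/(4d)}$. For quasi-uniform nodes of small spacing $h$ and $\beta\le1/h$, the exact order is $N^{-k}$, where $N=(1+\beta)\ln\big(e+1/(h(1+\beta))\big)$. A uniform or fixed Gaussian prior therefore gives only logarithmic convergence, and the order $h^k$ first appears when $\beta$ is of order $1/h$. The lower bounds carry over to the Galerkin method for the Poisson equation.

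**Key words.** maximum entropy, meshfree methods, lower bounds, inverse inequalities, exponential sums

**AMS subject classifications.** 41A25, 41A17, 65N30, 62B10

## 1. Background and formulation

Let $x^1,\dots,x^n$ be distinct nodes in $\mathbb R^d$ with convex hull $D$. Given prior weights $m_j(x)$, the maximum-entropy basis functions $p_1(x),\dots,p_n(x)$ solve

$$\min_{p\in\mathbb R^n_+}\ \sum_j p_j\ln\frac{p_j}{m_j(x)}\quad\text{subject to}\quad \sum_jp_j=1,\qquad\sum_jp_jx^j=x. \tag{1.1}$$

The uniform prior was introduced in this setting by Sukumar [16], and the Gaussian prior

$$m_j(x)=\exp(-\beta|x-x^j|^2),\qquad\beta\ge0, \tag{1.2}$$

by Arroyo and Ortiz [1]. Sukumar and Wets [17] proved that the $p_j$ are continuous on $D$ for all continuous priors that satisfy a covering condition. They motivate the construction by the role of linear precision in Galerkin convergence, and they illustrate it with (1.2) for several fixed values of $\beta$. The drawback they note for the uniform prior is the loss of sparsity.

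The natural next step is an error estimate for

$$V=\operatorname{span}\{p_1,\dots,p_n\}.$$

When $\beta$ is proportional to $h^{-2}$, with $h$ the nodal spacing, the basis functions are local. Bompadre, Schmidt and Ortiz [3] proved first-order convergence in $W^{1,q}_{\rm loc}$ in that regime. Here we treat wider priors. We show that for fixed $\beta$ there is no algebraic rate, wherever the nodes are placed and however the coefficients are chosen, and we find the rate that does hold.

### 1.1. Exponential form of the basis

The prior is (1.2) throughout. For $x\in\operatorname{int}D$, the solution of (1.1) is

$$p_j(x)=e^{-\beta|x^j|^2+\lambda\cdot x^j-\psi(\lambda)},\qquad\psi(\lambda)=\ln\sum_je^{-\beta|x^j|^2+\lambda\cdot x^j},\qquad x=\nabla\psi(\lambda).$$

The map $\nabla\psi$ is a diffeomorphism of $\mathbb R^d$ onto $\operatorname{int}D$; see [1] and [4, Chapter 3]. We write $\lambda(x)$ for its inverse. The Hessian $H=\nabla^2\psi$ is the covariance matrix of the nodes under $p(x)$, and $\nabla\lambda=H^{-1}$. The constraints force the basis function of an interior node to vanish on $\operatorname{bdry}D$.

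With $\lambda=\lambda(x)$, put

$$Q_x(\tau)=\psi(\lambda+\tau)-\psi(\lambda)-\tau\cdot x=\ln\sum_jp_j(x)e^{\tau\cdot(x^j-x)}.$$

Then

$$p_j\big(\nabla\psi(\lambda+\tau)\big)=p_j(x)\,e^{\tau\cdot(x^j-x)-Q_x(\tau)}. \tag{1.3}$$

### 1.2. The approximation problem

Fix $\rho\in(0,1/4]$, and let $B_s$ be the closed ball of radius $s\rho$ about the origin. We normalize the domain so that

$$B_4\subset D\subset\{|x|\le1\}.$$

In particular $0\le Q_x(\tau)\le2|\tau|$. For an integer $k\ge1$, let $U_k$ be the set of $C^k$ functions supported in $B_1$ whose partial derivatives of order at most $k$ are bounded by $1$. We study

$$E_{k,q}(V)=\sup_{u\in U_k}\ \inf_{v\in V}\|u-v\|_{L^q(D)},\qquad1\le q\le\infty.$$

For $\theta\ge1$, the nodes are called *$(h,\theta)$-uniform* if every point of $B_4$ is within $h$ of a node and distinct nodes are at least $h/\theta$ apart. Theorem 2.7 gives the order of $E_{k,q}$ for such nodes when $\beta\le1/h$, and for the best possible nodes when $\beta\le n^{1/(4d)}$.

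The logarithms have a precedent in polynomial approximation with the weight $e^{-|t|}$. There, logarithmic rates were obtained by Freud, Giroux and Rahman [7], Lubinsky [9], and Bizeul and Klartag [2], whose work also covers product weights. Nevai and Totik [12] proved a Markov–Bernstein inequality with factor $\ln n$ for that weight. In our problem, polynomials are replaced by exponential sums with arbitrary exponents $x^j\in\mathbb R^d$, and both the weight $e^{-\psi}$ and the change of variables depend on the nodes. For such sums on a bounded interval, Bernstein inequalities carry a factor of order $n$; see [6]. To my knowledge, neither the lower nor the upper bounds below were previously known for maximum-entropy spaces.

## 2. Approximation power of the basis functions

Positive constants $c,C$ depend only on $d,\rho,k$, and on the parameters $\theta$ and $A$ where these occur. The letter $w$ denotes a real unit vector.

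We use harmonic measure in one standard form [14, Chapter 4]. Consider the half-disc $\{|\zeta|<R,\ \operatorname{Im}\zeta>0\}$ and the point $\mathrm iy$, where $0<y\le R/2$. Its harmonic measure $\omega$ satisfies

$$\omega(\text{arc})=\tfrac4\pi\arctan\tfrac yR\le\frac{2y}R,\qquad d\omega(t)\le\frac{y\,dt}{\pi(t^2+y^2)}\quad\text{on }[-R,R]. \tag{2.1}$$

Suppose that $f$ is holomorphic near the ball $|z|\le R$ of $\mathbb C^d$, with $|f|\le M_1$ on the ball and $|f|\le M_0\le M_1$ at its real points. Write $z=\tau+\mathrm iyw$ with $\tau$ real, and apply (2.1) with radius $R/2$ to $\zeta\mapsto f(\tau+\zeta w)$. This gives the two-constants estimate

$$|f(z)|\le M_0(M_1/M_0)^{4|z|/R}\qquad(|z|\le R/4). \tag{2.2}$$

We begin with the lower bounds. The first lemma is of Turán–Nazarov type [11], and its second case uses Ingham's idea of a kernel that isolates one exponent [8].

**LEMMA 2.1** (extrapolation). *Let $T=n$, or let $T\ge2$ be such that distinct nodes are at least $1/T$ apart. For each $w$ there is a set $\Gamma_w\subset\mathbb R^d$ of at most $e^{CT}$ points, each of norm at most $CT$, such that every sum $F(z)=\sum_ja_je^{z\cdot x^j}$ satisfies*

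$$|F(\zeta w)|\le e^{CT}\max_{\gamma\in\Gamma_w}|F(\gamma)|\qquad(\zeta\in\mathbb C,\ |\zeta|\le T).$$

*Proof.* Let $T=n$, and put $\xi_j=e^{w\cdot x^j}\in[1/e,e]$. Let $P(\xi)=\sum_{l<n}P_l\xi^l$ interpolate $\xi\mapsto\xi^\zeta$ at the $\xi_j$, counted with multiplicity. The divided differences of order $l<n$ are bounded by $|\binom\zeta l|e^{2n}\le4^ne^{2n}$. Newton's formula therefore gives $\sum_l|P_l|\le e^{Cn}$. Since

$$F(\zeta w)=\sum_ja_jP(\xi_j)=\sum_lP_lF(lw),$$

we may take $\Gamma_w=\{0,w,\dots,(n-1)w\}$.

In the second case, put $\xi^j=(e^{x^j_1},\dots,e^{x^j_d})$. The mutual distances of these points lie between $1/(eT)$ and $6$. For odd $m$, the Chebyshev quotient

$$S(t)=\frac{\sin(m\arcsin t)}{mt}$$

is an even polynomial of degree $m-1$. It satisfies $S(0)=1$ and $|S(t)|\le1/(m|t|)$ on $[-1,1]$, and its coefficients have absolute sum at most $3^m$.

Choose $l$ with $|a_l|$ maximal, and let $\kappa(\xi)=S(|\xi-\xi^l|/6)^{d+1}$. This is a polynomial $\sum_\gamma\kappa_\gamma\xi^\gamma$ of degree at most $(d+1)m$, with $\sum|\kappa_\gamma|\le e^{Cm}$. By separation,

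$$\sum_{j\ne l}|\kappa(\xi^j)|\le C(T/m)^{d+1}\le\tfrac12$$

for a suitable $m\le CT$. Hence

$$\tfrac12|a_l|\le\Big|\sum_ja_j\kappa(\xi^j)\Big|=\Big|\sum_\gamma\kappa_\gamma F(\gamma)\Big|.$$

Finally, $|F(\zeta w)|\le ne^T|a_l|$ and $n\le CT^d$. Take for $\Gamma_w$ the multi-indices of order at most $(d+1)m$. □

The next result strengthens the continuity of each basis function to an estimate that holds uniformly over their span.

**PROPOSITION 2.2** (inverse estimate). *Let $T$ be as in Lemma 2.1, let $A,b\ge1$, and put $L=\ln(e+T/b)$. Let $K\subset\operatorname{int}D$ be a measurable set such that*

$$Q_x(\tau)\le A(1+|\tau|^2/b)\qquad(x\in K,\ \tau\in\mathbb R^d). \tag{2.3}$$

*For each $v\in V$ and $q\in[1,\infty]$ there is a function $\mathcal M$ with $\|\mathcal M\|_{L^q(K)}\le C\|v\|_{L^q(D)}$ such that*

$$|v(x')-v(x)|\le L\,|\lambda(x')-\lambda(x)|\,\mathcal M(x) \tag{2.4}$$

*whenever $x\in K$, $x'\in\operatorname{int}D$ and $|\lambda(x')-\lambda(x)|\le1/(4L)$.*

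Condition (2.3) always holds with $A=b=1$ and $K=\operatorname{int}D$. Letting $x'\to x$, we obtain for all nodes and all $\beta\ge0$

$$\|H\nabla v\|_{L^q(D)}\le C\ln n\,\|v\|_{L^q(D)}\qquad(v\in V).$$

*Proof.* Put $J=\det H$ and $W(\lambda)=|v(\nabla\psi(\lambda))|J(\lambda)^{1/q}$, so that $\|W\|_{L^q(\mathbb R^d)}=\|v\|_{L^q(D)}$. Fix $x\in K$, and write $\lambda=\lambda(x)$ and $Q=Q_x$.

By the Cauchy–Binet formula,

$$J(\lambda)=\sum_{|I|=d+1}\Delta_I^2\prod_{j\in I}p_j(x),$$

where $\Delta_I$ is the determinant of the vectors $(1,x^j)$, $j\in I$. Choose $I$ at random with probability proportional to its term, and let $Y=\sum_{j\in I}(x^j-x)$. Its mean $\eta$ satisfies $|\eta|\le2(d+1)$. By (1.3) and Jensen's inequality,

$$\frac{J(\lambda+\tau)}{J(\lambda)}=e^{-(d+1)Q(\tau)}\,\mathbb E\,e^{\tau\cdot Y}\ge e^{\tau\cdot\eta-(d+1)Q(\tau)}.$$

Write $v=\sum_jv_jp_j$, and define the entire function

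$$G(z)=e^{z\cdot\eta/q}\sum_jv_jp_j(x)e^{z\cdot(x^j-x)}.$$

For real $\tau$ we have

$$G(\tau)=v(\nabla\psi(\lambda+\tau))\,e^{Q(\tau)+\tau\cdot\eta/q},\qquad J(\lambda)^{1/q}|G(\tau)|\le W(\lambda+\tau)\,e^{(d+2)Q(\tau)}. \tag{2.5}$$

Let $z=\tau+\mathrm iyw$ with $|z|\le1$ and $y>0$. We estimate the subharmonic function

$$\zeta\mapsto\ln\big(J(\lambda)^{1/q}|G(\tau+\zeta w)|\big)$$

at $\mathrm iy$, using the half-disc of radius $T$.

On the arc, Lemma 2.1, (2.5) and $Q\le2|\cdot|$ bound this function by $CT+\ln\overline W$. Here $\overline W$ is the average of $W(\lambda+\tau+\gamma)$ over $\gamma\in\Gamma_w$. By (2.1), the term $CT$ contributes at most $Cy$.

On the diameter we use (2.5). Condition (2.3) and $Q\le2|\cdot|$ give $Q(\tau+tw)\le C+C\min(t^2/b,|t|)$. Consequently

$$\int_{-T}^TQ(\tau+tw)\,d\omega(t)\le C+Cy\int_0^T\min(1/b,1/t)\,dt\le C+CyL.$$

The concavity of the logarithm now yields

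$$J(\lambda)^{1/q}|G(z)|\le Ce^{CyL}\int W(\lambda+s)\,d\nu_z(s). \tag{2.6}$$

The probability measure $\nu_z$ is the image of $\omega$ on the segment $\tau+[-T,T]w$, together with the mass $\omega(\text{arc})$ spread evenly over $\tau+\Gamma_w$. It does not depend on $x$.

Let $\nu$ be the average of $\nu_z$ over the ball $|z|\le1/L$. The sub-mean-value inequality and (2.6) give

$$\sup_{|z|\le1/(2L)}|G(z)|\le\mathcal M_0(x):=CJ(\lambda)^{-1/q}\int W(\lambda+s)\,d\nu(s).$$

Since $dx=J\,d\lambda$, Minkowski's inequality gives $\|\mathcal M_0\|_{L^q(K)}\le C\|W\|_{L^q}$.

For real $|\tau|\le1/(4L)$, Cauchy's estimate gives $|G(\tau)-G(0)|\le CL|\tau|\mathcal M_0(x)$. Also $|e^{-Q(\tau)-\tau\cdot\eta/q}-1|\le C|\tau|$. The identity in (2.5) now proves (2.4) with $\mathcal M=C\mathcal M_0$. □

**PROPOSITION 2.3** (lower bound). *Suppose that the hypotheses of Proposition 2.2 hold with $K=B_1$, and that $|\lambda(x)|\le\Lambda$ on $B_2$, where $\Lambda\ge1$. Then $E_{k,1}(V)\ge c(\Lambda L)^{-k}$.*

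*Proof.* We have $\|H^{-1}\|\le\operatorname{tr}H^{-1}=\operatorname{div}\lambda$. Integrating by parts against a non-negative cutoff supported in $B_2$ gives

$$\int_{B_{3/2}}\|H^{-1}\|\,dx\le C\Lambda.$$

Fix a non-zero smooth function $\chi\ge0$ supported in $B_1$. For $\Omega\ge2\pi/\rho$, put

$$u(x)=\chi(x)\sin(\Omega x_1),\qquad\delta=(\pi/\Omega,0,\dots,0).$$

Then $\|u\|_{L^1}\ge c_0>0$ uniformly in $\Omega$, and $|u(x+\delta)-u(x)|\ge|u(x)|$. Moreover,

$$\int_{B_1}|\lambda(x+\delta)-\lambda(x)|\,dx\le C\Lambda/\Omega.$$

Let $0<\epsilon\le1/4$. Outside a subset of $B_1$ of measure at most $C\Lambda L/(\epsilon\Omega)$, we therefore have $|\lambda(x+\delta)-\lambda(x)|\le\epsilon/L$. At such points (2.4) gives $|v(x+\delta)-v(x)|\le\epsilon\mathcal M(x)$. Integrating over them,

$$2\|u-v\|_{L^1(D)}\ge c_0-\frac{C\Lambda L}{\epsilon\Omega}-C\epsilon\|v\|_{L^1(D)}.$$

A best approximation $v$ satisfies $\|v\|_{L^1}\le2\|u\|_{L^1}\le C$. Choose first $\epsilon$ small, and then $\Omega=C'\Lambda L$ with $C'$ large. The $L^1$ distance from $u$ to $V$ is then at least $c_0/4$. Since $c\,\Omega^{-k}u\in U_k$, the claim follows. □

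For matching upper bounds we need one condition that covers both uniform and graded nodes. Let $b\ge1$ and $r=\rho/\sqrt b$. We call the nodes and the prior *balanced at level $b$* if, for some $c_*>0$, the masses

$$\alpha_j=c_*e^{(b-\beta)|x^j|^2}$$

sum to at most $A$ on every ball of radius $r/8$, and to at least $1/A$ on every such ball contained in $B_4$. The next lemma adapts the interior estimates of [1, 3] to this condition.

**LEMMA 2.4** (localization). *If the nodes and the prior are balanced at level $b$, then for $x\in B_3$:*

(a) *$|\lambda(x)|\le Cb$, and the eigenvalues of $H$ lie in $[c/b,C/b]$;*

(b) *$|\nabla^l\psi(\lambda(x))|\le C_lb^{-l/2}$ for $l\ge2$;*

(c) *$c|\tau|/\sqrt b-C\le Q_x(\tau)\le C+|\tau|^2/b$ for all $\tau\in\mathbb R^d$.*

*Proof.* Put $y^j=x^j-x$ and $\tilde\lambda=\lambda(x)-2bx$. Then

$$p_j(x)=\frac{\alpha_je^{-b|y^j|^2+\tilde\lambda\cdot y^j}}{Z(\tilde\lambda)},\qquad Z(s)=\sum_j\alpha_je^{-b|y^j|^2+s\cdot y^j}.$$

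Linear precision says that $\tilde\lambda$ minimizes the convex function $Z$. Hence $Z(\tilde\lambda)\le Z(0)\le C$.

For any $w$, the ball of radius $r/8$ about $x+rw/2$ lies in $B_4$. Its nodes satisfy $|y^j|\le r$ and $w\cdot y^j\ge3r/8$. Taking $w$ in the direction of $\tilde\lambda$ gives $Z(\tilde\lambda)\ge ce^{3r|\tilde\lambda|/8}$. Thus $|\tilde\lambda|\le C\sqrt b$ and $c\le Z(\tilde\lambda)\le C$.

It follows that $p_j(x)\le C\alpha_je^{-b|y^j|^2/2}$, and that each of the balls just described has probability at least $c$ under $p(x)$. The second fact gives the lower bounds in (a) and (c). The first bounds the central moments of order $l$, and hence the cumulants $\nabla^l\psi$, by $C_lb^{-l/2}$. Combined with $\tau\cdot y\le|\tau|^2/b+b|y|^2/4$, it also gives the upper bound in (c). □

Estimates of the following kind go back to Madych and Nelson [10]. We include a short proof.

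**LEMMA 2.5** (functions with many zeros). *Let $f$ be holomorphic near the ball $|z|\le R$ of $\mathbb C^d$, with $|f|\le1$ on that ball. Suppose that each real point $s$ with $|s|\le R/2$ is within $h$ of a zero of $f$. If $h/R$ is sufficiently small, then $|f(s)|\le e^{-c_0R/h}$ for real $|s|\le R/8$, where $c_0>0$ depends only on $d$.*

*Proof.* Scale so that $R=1$. Let $M=\epsilon/h$, where $\epsilon\le1/2$ is a small constant, and assume $M\ge16$. Put $g(z)=f(z)e^{-M\sum_lz_l^2}$, so that $|g|\le e^M$ on the unit ball. Let $M_0=|g(s_0)|$ be the maximum of $|g|$ over real $|s|\le1/2$.

Suppose that $M_0>e^{-M/16}$. Then $|s_0|<1/4$, and (2.2) on the ball of radius $1/4$ about $s_0$ gives

$$|g(s_0+z)|\le M_0e^{17M|z|}\qquad(|z|\le1/16).$$

By Cauchy's estimate, $|\nabla g|\le CMM_0$ within distance $1/(2M)$ of $s_0$. There is a zero within distance $h\le1/(2M)$, so $M_0\le CMhM_0=C\epsilon M_0$. This is impossible for small $\epsilon$.

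Hence $M_0\le e^{-M/16}$, and $|f(s)|\le e^{M/64-M/16}$ for real $|s|\le1/8$. □

We now argue by duality, as in the complex-analytic proof of the Müntz–Szász theorem [15, Chapter 15]. Laplace transforms on a strip also underlie the logarithmic rates in [2].

**PROPOSITION 2.6** (upper bound). *Suppose that the nodes and the prior are balanced at level $b$, that every point of $B_3$ is within $h$ of a node, and that $hb\le2$. If $h$ is sufficiently small, then*

$$E_{k,\infty}(V)\le CN^{-k},\qquad N=bL,\qquad L=\ln\big(e+1/(hb)\big).$$

*Proof.* Let $u\in U_k$. The $p_j$ are continuous on $D$ [1, 17]. By the Hahn–Banach theorem, it suffices to show that $|\int u\,d\mu|\le CN^{-k}$ for every signed measure $\mu$ on $D$ that annihilates $V$ and has total variation at most $1$.

*Step 1: $\mu$ nearly annihilates low frequencies.* For $a\in B_2$, put $\tau_a(x)=\lambda(x)-\lambda(a)$ and

$$f_a(z)=\int_{\operatorname{int}D}e^{z\cdot\tau_a(x)-Q_a(\tau_a(x))}\,d\mu(x).$$

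For real $|s|\le\rho$, the concave function $\tau\mapsto s\cdot\tau-Q_a(\tau)$ is maximal at $\tau=\lambda(a+s)-\lambda(a)$. This point has norm at most $Cb|s|$ by Lemma 2.4(a). Since $Q_a\ge0$, the function $f_a$ is holomorphic for $|\operatorname{Re}z|<\rho$, and

$$|f_a(z)|\le e^{C_0b|\operatorname{Re}z|^2}.$$

If $|x^j-a|<\rho$, then $x^j$ is an interior node. By (1.3),

$$f_a(x^j-a)=\frac1{p_j(a)}\int_Dp_j\,d\mu=0.$$

Fix a constant $R\le\rho/2$, to be chosen below. Lemma 2.5 applies to $e^{-C_0bR^2}f_a$. On the half-strip $|\operatorname{Re}\zeta|\le R/8$, $\operatorname{Im}\zeta\ge0$, we then have

$$\ln|f_a(\zeta w)|\le C_0bR^2-\frac{c_0R}h\cos\Big(\frac{4\pi\operatorname{Re}\zeta}R\Big)e^{-4\pi\operatorname{Im}\zeta/R}.$$

Indeed, the inequality holds on the boundary, the right side is bounded and harmonic, and the left side is subharmonic and bounded above.

Put $\sigma=RL/(8\pi)$. Since $hb\le2$, we have $e^{-L/2}\ge\sqrt{hb}/3$ and $b\le\sqrt2\sqrt{b/h}$. For real $|\xi|\le\sigma$ this gives

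$$\ln|f_a(\mathrm i\xi)|\le\big(\sqrt2\,C_0R^2-c_0R/3\big)\sqrt{b/h}.$$

Choosing $R$ small, we obtain

$$|f_a(\mathrm i\xi)|\le e^{-c/\sqrt h}\qquad(|\xi|\le\sigma). \tag{2.7}$$

*Step 2: decomposition of $u$.* Mollify $u$ at scale $\rho/(2N)$ with a compactly supported kernel whose moments of orders $1,\dots,k$ vanish. The result $u_N$ is supported in $B_{3/2}$ and satisfies

$$\|u-u_N\|_\infty\le CN^{-k},\qquad\|\nabla^lu_N\|_\infty\le C_l(1+N^{l-k}).$$

Take a partition of unity $\{\chi_a\}$ indexed by a lattice of spacing $r/(4\sqrt d)$, with $\chi_a$ supported within $r/2$ of $a$ and $|\nabla^l\chi_a|\le C_lb^{l/2}$. Keep only the $O(b^{d/2})$ functions whose supports meet $B_{3/2}$. Their centers lie in $B_2$. Define

$$g_a(\tau)=(\chi_au_N)\big(\nabla\psi(\lambda(a)+\tau)\big)\,e^{Q_a(\tau)}.$$

Then, on $\operatorname{int}D$,

$$u_N(x)=\sum_ag_a(\tau_a(x))\,e^{-Q_a(\tau_a(x))}. \tag{2.8}$$

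By Lemma 2.4(a), the points $\lambda(a)$ are at least $c\sqrt b$ apart. The lower bound in Lemma 2.4(c) therefore gives

$$\sum_ae^{-Q_a(\tau_a(x))}\le C\qquad(x\in\operatorname{int}D). \tag{2.9}$$

*Step 3: each piece is close to a band-limited function.* By Lemma 2.4, $g_a$ is bounded by $C$ and supported in $|\tau|\le C\sqrt b$. On its support, the derivatives of order $m$ of $e^{Q_a}$ and of $\chi_a\circ\nabla\psi$ are $O(b^{-m/2})$. By the chain rule, those of $u_N\circ\nabla\psi$ are bounded by $C\sum_{l\le m}(1+N^{l-k})b^{-(m+l)/2}$. Consequently

$$\|\nabla^{2k}g_a\|_\infty\le C\sum_{l=0}^{2k}(1+N^{l-k})\,b^{-k-l/2}\le CN^{-k}L^{2k}.$$

Let $\varphi$ be a Schwartz function whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Put $\tilde g_a=g_a*\sigma^d\varphi(\sigma\,\cdot)$. Taylor's formula gives

$$\|g_a-\tilde g_a\|_\infty\le C\sigma^{-2k}\|\nabla^{2k}g_a\|_\infty\le CN^{-k}.$$

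Moreover,

$$\tilde g_a(\tau)=\int_{|\xi|\le\sigma}c_a(\xi)e^{\mathrm i\xi\cdot\tau}\,d\xi,\qquad|c_a|\le C\|g_a\|_{L^1}\le Cb^{d/2}.$$

Replace $g_a$ by $\tilde g_a$ in (2.8), and use (2.9) and (2.7):

$$\Big|\int u\,d\mu\Big|\le CN^{-k}+\sum_a\int_{|\xi|\le\sigma}|c_a(\xi)|\,|f_a(\mathrm i\xi)|\,d\xi\le CN^{-k}+CN^de^{-c/\sqrt h}.$$

Since $N\le C/h$, the last term is at most $CN^{-k}$. □

We can now state and prove the main result.

**THEOREM 2.7** (sharp approximation rates). *Let the prior be (1.2), let $B_4\subset D\subset\{|x|\le1\}$, and let $k\ge1$ and $1\le q\le\infty$.*

(a) *For every set of at most $n$ nodes and every $\beta\ge0$,*

$$E_{k,q}(V)\ge c\,[(\beta+\ln n)\ln n]^{-k}.$$

(b) *Fix the polytope $D$. For all sufficiently large $n$ and all $0\le\beta\le n^{1/(4d)}$, there is a set of at most $n$ nodes with convex hull $D$ for which*

$$E_{k,q}(V)\le C\,[(\beta+\ln n)\ln n]^{-k}.$$

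(c) *For $(h,\theta)$-uniform nodes with $h$ sufficiently small, and for $0\le\beta\le1/h$,*

$$cN^{-k}\le E_{k,q}(V)\le CN^{-k},\qquad N=(1+\beta)\ln\Big(e+\frac1{h(1+\beta)}\Big).$$

*Proof.* It suffices to prove the lower bounds for $q=1$ and the upper bounds for $q=\infty$.

(a) The bound decreases with $n$, so we may assume that there are exactly $n$ nodes. For $x\in B_2$, the vector $\lambda=\lambda(x)$ minimizes $\psi(\lambda)-\lambda\cdot x$. Hence this quantity is at most $\psi(0)\le\ln n$. On the other hand,

$$\psi(\lambda)\ge\max_j\lambda\cdot x^j-\beta\ge4\rho|\lambda|-\beta.$$

Thus $2\rho|\lambda|\le\beta+\ln n$. Apply Proposition 2.3 with $A=b=1$ and $T=n$.

(b) Put $\gamma=\frac12\ln n$ and $b=\beta+\gamma$, so that $1\le b\le2n^{1/(4d)}$ for large $n$. Tile $\mathbb R^d$ by cubes of side $\ell=\rho/(32\sqrt d\,b)$, and keep the $O(b^d)$ cubes contained in $B_4$. Let $n_1=\epsilon n/b^d$, where $\epsilon$ is a small constant. In the cube with center $y$, place a cell-centered grid of $m^d$ nodes, where

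$$m=\big\lceil(n_1e^{-\gamma|y|^2})^{1/d}\big\rceil.$$

Add the vertices of $D$. We have $n_1e^{-\gamma}\ge cn^{1/4}\ge1$, so $m^d\le2^dn_1$. For small $\epsilon$ and large $n$ there are at most $n$ nodes in all.

The function $\gamma|x|^2$ varies by at most $1$ on each cube. The sum of $e^{\gamma|x^j|^2}$ over the grid in a cube is therefore comparable to $n_1$. The vertices of $D$ contribute $O(\sqrt n)\le n_1$ altogether. Since the cubes have diameter at most $r/32$, the nodes and the prior are balanced at level $b$, with $c_*=(\ell/r)^d/n_1$ and with $A$ depending only on $d$.

Every point of $B_3$ is within $h=Cb^{-1}n^{-1/(4d)}$ of a node. Thus $hb\le2$ and $\ln(e+1/(hb))\ge c\ln n$ for large $n$. Proposition 2.6 gives the bound.

(c) Put $b=1+\beta\le2/h$. Then $r\ge\rho\sqrt{h/2}$, which exceeds $32h$ for small $h$. A ball of radius $r/8$ contains at most $C(r/h)^d$ nodes, and at least $c(r/h)^d$ nodes if it lies in $B_4$. Since $b-\beta=1$, the nodes and the prior are balanced at level $b$, with $c_*=(h/r)^d$.

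Proposition 2.6 gives the upper bound. By Lemma 2.4, Proposition 2.3 applies with $\Lambda=Cb$ and $T=\theta/h$, and it gives the lower bound. □

## 3. Consequences and an example

The table lists the order of $E_{k,q}$ in the main cases of Theorem 2.7.

| Nodes | Prior | Order of the error |
|---|---|---|
| quasi-uniform | uniform, or $\beta$ fixed | $(\ln(1/h))^{-k}$ |
| best possible | uniform, or $\beta$ fixed | $(\ln n)^{-2k}$ |
| quasi-uniform | $\beta=h^{-s}$, $0<s<1$ | $h^{sk}(\ln(1/h))^{-k}$ |
| quasi-uniform | $\beta=1/h$ | $h^k$ |

Since $t\ln(e+1/t)\to0$ as $t\to0$, the order $h^k$ is lost on quasi-uniform nodes whenever $\beta h\to0$. The threshold is thus $\beta\sim1/h$, well below the customary $\beta\sim1/h^2$.

The lower bounds apply directly to Galerkin methods. For $f\in L^2(D)$, let $u_f\in H^1_0$ solve $-\Delta u=f$ in $\operatorname{int}D$, and let $u_f^h$ be its Galerkin approximation from $V\cap H_0^1$.

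**COROLLARY 3.1** (Galerkin error). *For all nodes and all $\beta\ge0$,*

$$\varepsilon:=\sup_{\|f\|_{L^2}\le1}\|\nabla(u_f-u_f^h)\|_{L^2(D)}\ge\frac c{(\beta+\ln n)\ln n}.$$

*Under the hypotheses of Theorem 2.7(c), $\varepsilon\ge c/N$.*

*Proof.* We use the Aubin–Nitsche argument [5]. For $u\in U_2$, put $f=-\Delta u$ and $g=u-u_f^h$. Galerkin orthogonality gives

$$\|g\|_{L^2}^2=\int\nabla g\cdot\nabla(u_g-u_g^h)\le\varepsilon^2\|f\|_{L^2}\|g\|_{L^2}.$$

Hence $E_{2,2}(V)\le C\varepsilon^2$, and Theorem 2.7 applies. □

Slow convergence is not confined to worst-case functions.

**COROLLARY 3.2** (algebraic rates force analyticity). *Fix $\beta\ge0$, $\theta$ and $D$. For large $l$, let $V_l$ come from $(2^{-l},\theta)$-uniform nodes with convex hull $D$. Suppose that $u\in C(D)$ and that, for some $s>0$,*

$$\inf_{v\in V_l}\|u-v\|_{L^\infty(D)}=O(2^{-sl}).$$

*Then $u$ is real analytic in $\operatorname{int}B_2$. In particular, this rate fails for every non-zero smooth function supported in $B_1$ and every $s>0$.*

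*Proof.* Constants may now depend on $\beta$, $u$ and $s$. Let $v_l\in V_l$ be best approximations; they are uniformly bounded. Fix $x\in\operatorname{int}B_2$. Apply (2.6) to $v_l$ with $q=\infty$, $A=b=1$ and $T=\theta2^l$. It gives $|G(z)|\le2^{Cl}$ for $|z|\le1$.

For $|z|\le1/5$, the sum $\sum_jp_j(x)e^{z\cdot(x^j-x)}$ is within $1/2$ of $1$. On that ball, $\psi(\lambda(x)+z)-\psi(\lambda(x))$ is therefore holomorphic and bounded uniformly in $l$. Likewise $v_l\circ\nabla\psi$ extends holomorphically, with bound $2^{Cl}$.

By Lemma 2.4, the eigenvalues of $H$ at $x$ are at least $c$. The inverse function theorem now extends $v_l$ holomorphically, with bound $2^{Cl}$, to a complex ball about $x$ whose radius does not depend on $l$.

At the real points of this ball, $|v_{l+1}-v_l|\le C2^{-sl}$. By (2.2), $|v_{l+1}-v_l|\le C2^{-sl/2}$ on a smaller fixed complex ball. There the $v_l$ converge uniformly to a holomorphic extension of $u$. □

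A closed-form example shows that the loss is caused by the entropy correction. Take $n$ equally spaced nodes in $D=[-1,1]$, in increasing order, and fix $\beta>0$. As observed by Platte and Driscoll [13], the uncorrected Gaussians span a space of weighted polynomials:

$$\operatorname{span}\{m_j\}=\big\{e^{-\beta x^2-2\beta x}P(\xi):\deg P<n\big\},\qquad\xi=e^{4\beta x/(n-1)}.$$

After an affine rescaling of $\xi$, the change of variables and its inverse have derivatives bounded uniformly in $n$. Jackson's theorem then shows that this space approximates $U_k$ with error $O(n^{-k})$.

After the correction (1.1), the space is

$$V=\Big\{P(\eta)\Big/\sum_je^{-\beta(x^j)^2}\eta^{j-1}:\deg P<n\Big\},\qquad\eta=e^{2\lambda(x)/(n-1)}.$$

The polynomials have the same degree, but $\eta$ now sweeps the whole half-line as $x$ crosses $D$. By Theorem 2.7(c), the error has exact order $(\ln n)^{-k}$. Imposing linear precision through (1.1) has reduced an algebraic rate to a logarithmic one.

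The scope of these results is as follows. All errors are measured over the whole of $D$, which the proof of Proposition 2.2 uses. The upper bounds concern functions supported in the interior and do not control the size of the coefficients. Compactly supported priors are not covered.
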